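\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Amplification of rare data by diffusion models\\ with geometric time steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much probability a diffusion sampler can give to rare data.
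Consider the Euler--Maruyama or DDPM sampler with the exact score, noise variances
that decrease with a fixed ratio~$\alpha$, and data in a fixed ball of~$\R^d$.
If a neighborhood of fixed width of a set has data mass at most~$\eps$, then the
largest possible probability of generating a sample in that set is
\[
 \exp\Big(-(1+o(1))\frac{(\log\log(1/\eps))^2}{2\log(1/\alpha)}\Big)
 \quad\text{as }\eps\to0,
\]
which exceeds every power of~$\eps$. For $d\ge2$, allowing any fixed relative score
error in $(0,1)$ replaces the $2$ in the denominator by~$4$.
The effect comes from critical points on the cut-locus of the data. It occurs for
every closed $C^2$ manifold other than a point, with a density bounded above and
below, once a fraction~$\eps$ of uniform outliers is added. We find the exact
constant under a non-degeneracy condition. We also prove a lower bound for
arbitrary algorithms making at most $d-2$ queries to an inexact score. Finally, with
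the exact score, a divergence test that rarely intervenes reduces the probability
for DDPM to at most $\eps^{1-o(1)}$.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Main Results}

A diffusion model removes noise in discrete steps, and these steps are often coarse.
Alieva, Iyer, Novikov and Ryzhik~\cite{AINR} showed that coarse steps do not prevent
recovery of the support. If the data lie on a smooth compact manifold, with a density
bounded above and below, the iterates converge to that manifold for any fixed step
ratio and any relative score error below one. They identified the cut-locus as a
possible bottleneck, and proved that the iterates eventually avoid it.

A data set, however, is rarely free of outliers. Suppose that a fraction~$\eps$ of it
lies away from the manifold. The outliers then belong to the support, so support
recovery places no limit on how often they are generated. The exact continuous time
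process generates them with probability~$\eps$, and one might expect the discrete
process to do so with probability at most some power of~$\eps$. We show that this is
false, find the correct law, and prove that the cut-locus is responsible for it.

Let $\rho$ be a probability measure supported in the closed ball
$\bar B_R\subset\R^d$. Fix $r_0>0$ and $\alpha\in(0,1)$, and let
$r_n^2=r_0^2\alpha^n$ be the noise variance at step~$n$. The posterior distribution of
a data point, given a noisy observation~$x$, is
\[
 \mu_{n,x}(dy)\propto e^{-|x-y|^2/(2r_n^2)}\rho(dy).
\]
We write $\zeta_n(x)$ for its mean (the \emph{denoiser}), $\Sigma_n(x)$ for its
covariance, and $V_n=\tr\Sigma_n$. The score of the noisy data is
$(\zeta_n(x)-x)/r_n^2$, and differentiation gives
\begin{equation}\label{e:Dzeta}
 D\zeta_n=r_n^{-2}\Sigma_n .
\end{equation}
A score with relative error at most $\delta\in[0,1)$ corresponds to a Borel map
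$\hat\zeta_n$ satisfying
\begin{equation}\label{e:rel}
 |\hat\zeta_n(x)-\zeta_n(x)|\le\delta|\zeta_n(x)-x|\quad\text{for all }x\in\R^d.
\end{equation}
Given $\sigma>0$ and independent standard Gaussians $\xi_n$, we study the sampler
\begin{equation}\label{e:sampler}
 X_0=r_0\xi_0,\qquad
 X_{n+1}=\alpha X_n+(1-\alpha)\hat\zeta_n(X_n)+\sigma r_n\xi_{n+1}.
\end{equation}
The choice $\sigma^2=1-\alpha$ gives the Euler--Maruyama scheme of~\cite{AINR} with
$\gamma=2$. The choice $\sigma^2=\alpha(1-\alpha)$ gives the DDPM sampler~\cite{HJA}
with the posterior variance, in variance exploding coordinates. The iterates converge
almost surely to a point $X_\infty\in\supp\rho$ (Lemma~\ref{l:settle}), which is the
generated sample. Throughout, $A^\eta$ is the open $\eta$-neighborhood of a set~$A$,
and
\[
 L=\log(1/\eps),\qquad h=\log(1/\alpha).
\]

In outline, we prove the following.
\begin{enumerate}
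\item Data of mass $\eps=e^{-L}$ can be generated with probability
$e^{-c(\log L)^2}$. We find the optimal constant~$c$, with and without score error.
\item For a given data set, we describe where outliers must lie to be amplified in this
way. On a manifold, under a non-degeneracy condition, we compute the exact constant.
\item Changing the time steps does not remove the effect unless their number is
almost linear in~$L$. With an inexact score, the same is true of every algorithm
making at most $d-2$ queries.
\item With the exact score, the effect disappears if one redraws the few iterates at
which the posterior variance is large.
\end{enumerate}

\subsubsection{The worst-case law}

Fix $0<\eta<R$, and define
\[
 \cW_\delta(\eps)=\sup\P(X_\infty\in A).
\]
The supremum is over all $\rho$ supported in $\bar B_R$, all Borel sets $A$ with
$\rho(A^\eta)\le\eps$, and all $\hat\zeta_n$ satisfying~\eqref{e:rel}. No regularity
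of~$\rho$ is assumed.

\begin{theorem}\label{t:worst}
Fix $d,R,\eta,r_0,\alpha,\sigma$ and $\delta$. Then
\[
 \lim_{\eps\to0}\frac{-\log\cW_\delta(\eps)}{(\log\log(1/\eps))^2}=
 \begin{cases}
 \dfrac1{2\log(1/\alpha)}&\text{if }\delta=0,\\[2ex]
 \dfrac1{4\log(1/\alpha)}&\text{if }0<\delta<1\text{ and }d\ge2.
 \end{cases}
\]
\end{theorem}

In particular, no bound $\cW_0(\eps)\le C\eps^c$ with $c>0$ holds, however close the
fixed ratio $\alpha$ is to one.

To see the mechanism, place atoms of mass about $1/2$ at $\pm1\in\R$ and an atom of
mass $\eps$ at the origin. The light atom affects the score only once
$r_n^2\lesssim1/L$, which takes about $N=(\log L)/h$ steps. Until then the origin
repels the iterates. However, step $n$ expands distances there only by a factor of
order $r_n^{-2}$, whereas the continuous time drift expands them by a factor
exponential in $r_n^{-2}$. The sampler therefore waits near the origin with
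probability roughly $\prod_{n<N}r_n^2\approx e^{-hN^2/2}$, and is then captured by the
light atom.

\subsubsection{Contamination of a fixed data set}

Call a probability measure $\mu$ \emph{thick} if there are $c,q>0$ such that
$\mu(B(y,r))\ge cr^q$ for all $y\in\supp\mu$ and $0<r\le1$. Examples are finitely
supported measures, the uniform measure on a ball, and densities bounded below on a
compact manifold. Let $\rho_0$ and $\nu$ be thick measures, with supports $S$ and $S'$
in $\bar B_R$. We run~\eqref{e:sampler} with the exact score of
\begin{equation}\label{e:contam}
 \rho=(1-\eps)\rho_0+\eps\nu,
 \qquad\text{and set}\qquad
 p_\eta(\eps)=\P\big(d(X_\infty,S)>\eta\big).
\end{equation}

Let $\Pi(x)$ be the set of points of $S$ nearest to~$x$. The cut-locus consists of
those $x$ for which $\Pi(x)$ has at least two elements. A point $x\notin S$ is
\emph{critical} if $x\in\conv\Pi(x)$; every critical point is on the cut-locus. As the
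noise vanishes, a step of the sampler for $\rho_0$ approaches the closed relation
\[
 \cG=\big\{(x,\ \alpha x+(1-\alpha)m):\ x\in\R^d,\ m\in\conv\Pi(x)\big\}.
\]
Let $\Gamma$ be the set of final points $x_0$ of bounded sequences $(x_j)_{j\le0}$ with
$(x_{j-1},x_j)\in\cG$ for all~$j$. Such sequences lie in $\bar B_R$, so $\Gamma$ is
compact. It contains $S$ and all critical points. Define
\[
 \cA=\bigcup_{x\in\Gamma}B\big(x,d(x,S)\big),
\]
where the balls are open. This is the region in which outliers are amplified beyond
every power of~$\eps$.

\begin{theorem}\label{t:where}
Let $\rho_0$ and $\nu$ be thick, and let $\delta=0$.
\begin{enumerate}
\item If $S'$ meets $\cA$, then for every small $\eta>0$ there are $c,C>0$ such that
\[
 e^{-C(\log L)^2}\le p_\eta(\eps)\le e^{-c(\log L)^2}\quad\text{for all small }\eps.
\]
\item If $S'$ is disjoint from $\overline{\cA}\cup S$, then there is $c>0$ such that
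$\P(X_\infty\notin S)\le\eps^c$ for all small~$\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:topology}
Every closed $C^2$ sub-manifold $S$ other than a single point has a critical point.
Otherwise the isotopy lemma for distance functions~\cite{Grove} would make all the sets
$\{d(\cdot,S)\le t\}$, $t>0$, homeomorphic. These sets are star-shaped for large~$t$
and deformation retract onto $S$ for small~$t$, while $S$ is not contractible.
Critical points lie in $\conv S\subset\bar B_R$. Thus the first alternative holds for
every such manifold when $\nu$ is uniform on $B_R$.
\end{remark}

On a manifold we can identify the constant. For a critical point $x$, let $k(x)+1$ be
the least number of points of $\Pi(x)$ whose convex hull contains~$x$. Let
$k\in\{1,\dots,d\}$ be the minimum of $k(x)$ over all critical points. We call $x$
\emph{non-degenerate} if $\Pi(x)$ has exactly $k(x)+1$ elements, and each of them is a
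non-degenerate minimum of $|x-\cdot|^2$ on~$S$.

\begin{theorem}\label{t:manifold}
Let $S$ be a closed $C^2$ sub-manifold, possibly a finite set, and let $\rho_0$ have a
density on $S$ that is bounded above and away from zero. Let $\delta=0$, and suppose
that $k=k(x_*)$ for a non-degenerate critical point $x_*$. Put $\ell=d(x_*,S)$.
\begin{enumerate}
\item If $\nu$ is thick and $S'$ meets $B(x_*,\ell)$, then for every small $\eta>0$,
\[
 p_\eta(\eps)=\exp\Big(-(k+o(1))\frac{(\log\log(1/\eps))^2}{2\log(1/\alpha)}\Big)
 \quad\text{as }\eps\to0.
\]
\item If $\rho=\rho_0$ and $0<\eta<\ell$, then
\begin{equation}\label{e:halluc}
 \P\big(d(X_n,S)>\eta\big)=\alpha^{(k+o(1))n^2/2}\quad\text{as }n\to\infty.
\end{equation}
\end{enumerate}
\end{theorem}

The condition on $x_*$ holds with $k=1$ for every finite set with at least two points:
take the midpoint of a closest pair. It also holds with $k=1$ at the center of a
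non-circular ellipse.

\subsubsection{Other samplers}

The next result shows that the effect is not caused by a poor choice of schedule. For
a unit vector~$e$, let
\[
 \rho^{\eps,e}=\eps\delta_0+\tfrac12(1-\eps)(\delta_e+\delta_{-e}).
\]

\begin{theorem}\label{t:all}
Let $L=\log(1/\eps)\ge1$.
\begin{enumerate}
\item Let $d=1$, and let $X_{j+1}=\beta_jX_j+(1-\beta_j)\zeta^{(j)}(X_j)+G_{j+1}$, where
$\beta_j\in[0,1]$ and $\zeta^{(j)}$ is the exact denoiser of $\rho^{\eps,1}$ at an
arbitrary noise level. Suppose that $X_0,G_1,\dots,G_n$ are independent centered
Gaussians, possibly degenerate, with total variance at most $s^2$, where $s\ge1$. Then
\[
 \P(|X_n|<1/2)\ge\frac1{3s}(4L)^{-n}.
\]
\item Consider a randomized algorithm making at most $n\le d-2$ adaptive score queries,
at arbitrary points and noise levels. Suppose that, given the exact score of the point
mass at the origin, it returns a point of $B_{1/2}$ with probability at least $1/2$.
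Then for every $\delta\in(0,1)$ there are a unit vector $e$, and a score with relative
error at most $\delta$ for $\rho^{\eps,e}$, given which it returns a point of
$B_{1/2}$ with probability at least
\[
 \frac12\Big(\frac{\delta}{8L}\Big)^n .
\]
\end{enumerate}
\end{theorem}

In both settings, with $s$ and $\delta$ fixed, a bound $\eps^c$ requires $n$ to be at
least of order $L/\log L$. By comparison, the geometric schedule reaches the relevant
noise level in $O(\log L)$ steps.

The situation changes if we can compute $V_n=r_n^2\nabla\cdot\zeta_n$. Fix
$p\in(0,1)$, and set
\begin{equation}\label{e:threshold}
 C_0=R\sqrt d/\sigma,\qquad w_n=2C_0n^2r_n/p .
\end{equation}
The \emph{tested sampler} follows~\eqref{e:sampler} with the exact score, except that
for each $n\ge1$ the noise $\xi_n$ is redrawn until $V_n(X_n)\le w_n$.

\begin{theorem}\label{t:cure}
The tested sampler makes no redraw with probability at least $1-p$, and its expected
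total number of redraws is at most $2p$. Its iterates converge almost surely. For
fixed parameters and $\eta>0$, uniformly over $\rho$ supported in $\bar B_R$ and Borel
sets $A$ with $\rho(A^\eta)\le\eps$,
\[
 \P(X_\infty\in A)\le\eps^{\vartheta-o(1)}\quad\text{as }\eps\to0,
 \qquad\text{where }\vartheta=\min\Big\{1,\frac{\alpha(1-\alpha)}{\sigma^2}\Big\}.
\]
\end{theorem}

Here $\vartheta=1$ for DDPM and $\vartheta=\alpha$ for the Euler--Maruyama scheme. Thus
a change of at most $p$ in total variation removes the amplification by DDPM, up to a
factor $\eps^{-o(1)}$, for every step ratio.

\begin{remark}
The test can be carried out with $d$ additional exact score evaluations per step.
Moving $x$ by at most $r_n^2/R$ changes $\mu_{n,x}$ by a factor between $e^{-2}$ and
$e^2$. By~\eqref{e:Dzeta}, coordinate differences with this increment therefore
determine $V_n$ up to a factor $e^2$, which only changes the constant
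in~\eqref{e:threshold}. We do not claim that the test tolerates a fixed score error.
Apart from Theorem~\ref{t:all}, our results are asymptotic in a fixed dimension.
\end{remark}

\subsection{Literature overview}

\subsubsection{General diffusion models}

The samplers considered here come from~\cite{HJA,Song}. Their accuracy has been studied
in total variation and relative entropy~\cite{Chen,Benton}, and in Wasserstein distance
for singular data~\cite{DeBortoli}. For a fixed schedule, such bounds leave an additive
error that does not vanish with the mass of the event. They therefore do not determine
how often rare data are generated. Lower bounds on the number of score queries needed
for sampling are proved by Xun and Price~\cite{XunPrice}.

Pidstrigach~\cite{Pid} gave conditions under which the generated distribution and the
data have the same support. Li, Shen, Hsieh and He~\cite{LSHH} showed that the geometry
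of the data can be recovered with less score accuracy than its density. Cao, Wu and
Chandramoorthy~\cite{CWC} study the robustness of the support under guidance.

\subsubsection{Comparison to closely related work}

Our starting point is~\cite{AINR}, from which we take the sampler, the error model, and
the idea that the cut-locus matters in discrete time. That paper bounds the typical
distance to a smooth manifold, and gives numerical evidence of a slowdown near the
cut-locus. Formula~\eqref{e:halluc} gives the logarithmic asymptotics of the
probability of a long delay. Theorems~\ref{t:worst} and~\ref{t:where} show that these
delays change the law of the limit, although each of them ends almost surely. We do not
need the tube estimate of~\cite{AINR}, because we measure proximity to the cut-locus by
the posterior variance.

Permenter and Yuan~\cite{PY} interpret denoising as inexact gradient descent on the
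squared distance, also with a relative error model. Our descent estimate follows this
point of view, and uses the smoothed squared distance that appears in their work.

Samples that end between modes were studied by Aithal et al.~\cite{Aithal}. Ashiq et
al.~\cite{Ashiq} analyze trapping near the midpoint of two Gaussian modes, and the role
of noise in escaping from it. The preprint~\cite{Off} studies the mass left off the
support after finitely many steps, using empty balls and a barrier for Euler steps
between symmetric modes. It is the work closest to~\eqref{e:halluc}, and we claim no
novelty for the observation that discrete samplers linger between two modes. Our main
results concern the sampler run to convergence, when every sample is on the support.
We are not aware of earlier versions of the law in Theorem~\ref{t:worst}, of its
geometric forms, or of Theorem~\ref{t:cure}.

Several of our tools are classical. Critical points of distance functions are surveyed
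in~\cite{Grove}, and $\Gamma$ is a discrete time relative of the flow
complex~\cite{GJ}. Estimating the probability of staying near a repeller by a product
of Jacobians is familiar from hyperbolic dynamics~\cite{BowenRuelle}. The proof of
Lemma~\ref{l:steer} adapts the Br{\o}ndsted--Rockafellar argument for approximate
subgradients~\cite{BR}. Hiding a random direction from an algorithm is a standard device
in oracle complexity~\cite{NY}.

\subsection*{Plan of this paper}

Section~\ref{s:worst} states the basic lemmas and proves Theorem~\ref{t:worst}.
Theorems~\ref{t:where} and~\ref{t:manifold} are proved in Section~\ref{s:contam}, and
Theorems~\ref{t:all} and~\ref{t:cure} in Section~\ref{s:other}. The lemmas are proved in
Sections~\ref{s:descent} and~\ref{s:volume}.

\subsection*{Tool and computational resource disclosure}

This paper was written by an AI system. It uses no numerical computation, and the
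proofs have not been checked with a proof assistant.

\section{The worst-case law}\label{s:worst}

In this section, constants and the meaning of ``large~$n$'' depend only on
$d,R,\eta,r_0,\alpha,\sigma$ and $\delta$. They do not depend on $\rho$ or
$\hat\zeta_n$. We write $\cF_n$ for the $\sigma$-field generated by $X_0,\dots,X_n$.

\subsection{The upper bounds in Theorem~\ref{t:worst}}

We measure progress by the smoothed squared distance
\[
 U_n(x)=-2r_n^2\log\int e^{-|x-y|^2/(2r_n^2)}\rho(dy).
\]
The first lemma says that the drift never increases it, and contracts it unless the
posterior variance is large. Let
$\theta=\max\{\sqrt\alpha,\ \alpha+\delta(1-\alpha)\}<1$.

\begin{lemma}\label{l:descent}
The function $\sqrt{U_n}$ is $1$-Lipschitz, and
$d(x,\supp\rho)\le\sqrt{U_n(x)}\le|x|+R$. There is a function $H_n\ge0$ such that, for
all $x,z\in\R^d$,
\begin{align}
 U_n(x)&=|x-\zeta_n(x)|^2+V_n(x)+H_n(x),\label{e:split}\\
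 U_{n+1}(z)&\le|z-\zeta_n(x)|^2+V_n(x)+\alpha H_n(x).\label{e:gibbs}
\end{align}
In particular,
\begin{equation}\label{e:descent}
 U_{n+1}\big(\alpha x+(1-\alpha)\hat\zeta_n(x)\big)
 \le\theta^2U_n(x)+(1-\theta^2)V_n(x)
 \le U_n(x)-(1-\theta^2)|x-\zeta_n(x)|^2 .
\end{equation}
\end{lemma}

A large posterior variance is unlikely, whatever the data.

\begin{lemma}\label{l:var}
For $n\ge1$ we have $\E[V_n(X_n)\mid\cF_{n-1}]\le C_0r_n$, with $C_0$ as
in~\eqref{e:threshold}.
\end{lemma}

Write $u_j=\sqrt{U_j(X_j)}$ and $a_j=\sigma r_j|\xi_{j+1}|$. We call step $j\ge1$
\emph{slow} if $V_j(X_j)>j^{-16}$. The next two lemmas show that the sampler hardly
moves once $u_n$ is small, and that $u_n$ is small unless nearly all earlier steps were
slow.

\begin{lemma}\label{l:settle}
Almost surely, $X_n$ converges to a point $X_\infty\in\supp\rho$. For all large $n$ and
all integers $q\ge1$,
\[
 \P\big(|X_\infty-X_n|>Cq(u_n+n^{-3})\,\big|\,\cF_n\big)\le\alpha^{qn/4}+e^{-n^3}.
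\]
\end{lemma}

\begin{lemma}\label{l:slow}
Let $\cE_n=\{|\xi_j|\le n^2\text{ for }0\le j\le n\}$, and let $n$ be large. Then
$\P(\cE_n^c)\le e^{-n^3}$, and $|X_n|\le Cn^2$ on $\cE_n$. On
$\cE_n\cap\{u_n>n^{-3}\}$, all but at most $C\log n$ of the steps $\sqrt n\le j<n$ are
slow.
\end{lemma}

With the exact score we can say more. The drift map is
$\Phi_j(x)=\alpha x+(1-\alpha)\zeta_j(x)$, and its Jacobian is
\begin{equation}\label{e:jac}
 J_j=\det\big(\alpha I+(1-\alpha)r_j^{-2}\Sigma_j\big),
 \qquad c\,(1+r_j^{-2}V_j)\le J_j\le Cr_j^{-2d}.
\end{equation}

\begin{lemma}\label{l:volume}
Let $\delta=0$. For all Borel sets $G_0,\dots,G_{n-1}$ and all $M>0$,
\[
 \P\big(X_j\in G_j\text{ for all }j<n,\ |X_n|\le M\big)
 \le CM^d\prod_{j<n}\sup_{G_j}\frac1{J_j}.
\]
\end{lemma}

For the rest of the paper, $N$ is the largest integer with
$r_N^2L\ge(2R+1)^2$. Thus
\begin{equation}\label{e:N}
 N=\frac{\log L}{h}+O(1),\qquad c\le r_N^2L\le C .
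\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t:worst}]
Let $\rho(A^\eta)\le\eps$. If $d(x,A)\le\eta/2$, then splitting the integral defining
$U_n$ over $A^\eta$ and its complement gives
\begin{equation}\label{e:nearA}
 e^{-U_n(x)/(2r_n^2)}\le\eps+e^{-\eta^2/(8r_n^2)}.
\end{equation}
For $n=N$ and small $\eps$, this implies $U_N(x)\ge c>N^{-6}$. Hence, if
$u_N\le N^{-3}$ and $X_\infty\in A$, then $|X_\infty-X_N|>\eta/2$.
Lemma~\ref{l:settle} with $q=N^2$ yields
\begin{equation}\label{e:reduce}
 \P(X_\infty\in A)\le\P(u_N>N^{-3})+e^{-cN^3}.
\end{equation}

By Lemma~\ref{l:slow}, on $\cE_N\cap\{u_N>N^{-3}\}$ the set $I\subset\{1,\dots,N-1\}$
of slow steps omits only $o(N)$ indices. There are at most $2^N$ such sets, and each
satisfies
\begin{equation}\label{e:prod}
 \prod_{j\in I}r_j=e^{-hN^2/4+o(N^2)} .
\end{equation}
By Lemma~\ref{l:var} and Markov's inequality, the probability that all steps in $I$ are
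slow is at most $\prod_{j\in I}C_0j^{16}r_j$. Summing over $I$ and
using~\eqref{e:reduce}, we obtain $\cW_\delta(\eps)\le e^{-hN^2/4+o(N^2)}$.

If $\delta=0$, we instead apply Lemma~\ref{l:volume} with $M=CN^2$, taking
$G_j=\{V_j>j^{-16}\}$ for $j\in I$ and $G_j=\R^d$ otherwise. By~\eqref{e:jac}, each $I$
contributes at most $C^N\prod_{j\in I}j^{16}r_j^2$. This gives
$\cW_0(\eps)\le e^{-hN^2/2+o(N^2)}$. In view of~\eqref{e:N}, these are the required
upper bounds.
\end{proof}

\subsection{The lower bounds in Theorem~\ref{t:worst}}

We first record that a contamination is negligible until time~$N$. Let
$\rho=(1-\eps)\rho_0+\eps\nu$ with $\eps\le1/2$. Then $\mu_{j,x}$ is a mixture of the
posteriors of $\rho_0$ and~$\nu$. If $\pi_j(x)$ is the weight of the second, then
\begin{equation}\label{e:invisible}
 \pi_j(x)\le2\eps\, e^{(2R+1)^2/(2r_j^2)}\le2\sqrt\eps\le Cr_j^2
 \qquad\text{for }j\le N,\ |x|\le R+1.
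\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{t:worst}]
Fix $\ell\in(\eta,R)$, and take $A=\{0\}$ and $\nu=\delta_0$. When $\delta=0$, let
$\rho_0$ be uniform on $\{\pm\ell e_1\}$. The bound is then the case $k=1$ of
Theorem~\ref{t:manifold}, whose proof does not use the present one.

Suppose that $\delta>0$ and $d\ge2$. We use two almost parallel segments. Between them
the score has a small component along the cut-locus, which allows the error to cancel
the repulsion across it. Put $\varphi=N^{-2}$, and let $\rho_0$ be uniform on
\[
 S=\{\pm(\ell+\varphi v)e_1+ve_2:\ |v|\le b\}.
\]
Here $b\in(0,1)$ is fixed so that $S\subset B_R\setminus\bar B_\eta$ for large~$N$.
Define $\hat\zeta_j(x)$ by setting the first coordinate of $\zeta_j(x)$ to zero whenever
the result satisfies~\eqref{e:rel}, and let $\hat\zeta_j(x)=\zeta_j(x)$ otherwise.

Write $x=(x^{(1)},x')$, and let $\zeta_j^0$ be the denoiser of~$\rho_0$, so that
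$\zeta_j=(1-\pi_j)\zeta_j^0$. Both denoisers are $R^2r_j^{-2}$-Lipschitz, and their first
coordinates vanish when $x^{(1)}=0$. At such a point, the posterior of $v$ under
$\rho_0$ is a Gaussian with mean $(x^{(2)}-\ell\varphi)/(1+\varphi^2)$ and variance
$r_j^2/(1+\varphi^2)$, conditioned on $[-b,b]$. It follows that
$|\zeta_j(0)|\le\ell\varphi$ for all $j$, and that
\begin{equation}\label{e:wedge}
 \zeta_j^0(x)=(x^{(2)}-\ell\varphi)e_2+O(N^{-3})
 \quad\text{if }r_j\le\varphi,\quad|x^{(1)}|\le N^{-3}r_j^2,\quad|x'|\le b/2 .
\end{equation}
If also $j\le N$, then~\eqref{e:invisible} shows that $\zeta_j$ satisfies the same
formula. Its first coordinate is then $O(N^{-3})$, while
$|\zeta_j(x)-x|\ge\ell N^{-2}/2$. So the first coordinate of $\hat\zeta_j(x)$ is zero.

Let $j_1=O(\log N)$ be the first index with $r_{j_1}\le\varphi$, and let $i$ be a fixed
integer to be chosen. We impose the conditions
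\[
\begin{aligned}
 &|X_j|\le N^{-3}r_j^3 &&\text{for }0\le j\le j_1,\\
 &|X_j^{(1)}|\le N^{-3}r_j^2,\quad|\xi_j'|\le1 &&\text{for }j_1<j\le N,\\
 &|X_j^{(1)}|\le N^{-3}r_j^3,\quad|\xi_j'|\le1 &&\text{for }N<j\le N+i.
\end{aligned}
\]
In the first range, the preceding condition makes the conditional mean of $X_j$ of size
$O(r_j)$. Each condition there has conditional probability at least $N^{-C}$. In the
other two ranges, \eqref{e:wedge} gives $|X_j'|\le|X_{j-1}'|+C\varphi$, so inductively
$|X_j'|\le C/N$. The conditional mean of $X_j^{(1)}$ is $O(r_j)$, by the cancellation
above if $j-1\le N$, and by the Lipschitz bound otherwise. The conditional
probabilities are therefore at least $cN^{-3}r_j$ in the second range, and
$cN^{-3}r_j^2$ in the third. Their product is at least $e^{-hN^2/4-O(N\log N)}$.

On this event $|X_{N+i}|=o(1)$, and the atom at the origin gives
\[
 u_{N+i}^2\le|X_{N+i}|^2+2r_{N+i}^2L\le o(1)+C\alpha^i .
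\]
For a large fixed $i$, Lemma~\ref{l:settle} with $q=1$ shows that $|X_\infty|<\eta$ with
conditional probability at least $1/2$. Since $X_\infty\in\supp\rho$, this means that
$X_\infty=0$.
\end{proof}

\section{Contamination of a fixed data set}\label{s:contam}

In this section $\delta=0$, the measure $\rho$ is given by~\eqref{e:contam}, and
constants may also depend on $\rho_0$ and~$\nu$. For the lower bounds we need to make
the sampler follow a prescribed path along the cut-locus. Given $K\ge1$, call a pair
$(x,m)\in\R^d\times\R^d$ \emph{$K$-admissible at time $j$} if
\begin{equation}\label{e:adm}
 U_j(w)-|w-m|^2\le U_j(x)-|x-m|^2+Kr_j^2+\sqrt K\,r_j|w-x|
 \quad\text{for all }w\in\R^d.
\end{equation}
This says that $m$ is an approximate subgradient at $x$ of the convex function
$(|w|^2-U_j(w))/2$, whose gradient is~$\zeta_j$.

\begin{lemma}\label{l:steer}
There are constants $C,C_1$ with the following property. Let $|x_0|\le R$ and
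$x_{j+1}=\alpha x_j+(1-\alpha)m_j$, where $(x_j,m_j)$ is $K_j$-admissible at time $j$
for $0\le j\le n$. Let $\Lambda_j$ be the supremum of $J_j$ on
$\bar B(x_j,C_1\sqrt{K_j}\,r_j)$. Then
\[
 \P\big(|X_n-x_n|\le C_1\sqrt{K_n}\,r_n\big)\ge\prod_{j=0}^n\frac{e^{-CK_j}}{\Lambda_j}.
\]
\end{lemma}

To apply the lemma, we compare $U_j$ with
\[
 F_j(w)=\min\big\{d(w,S)^2,\ d(w,S')^2+2r_j^2L\big\}.
\]
We have
\begin{equation}\label{e:UF}
 F_j(w)-2r_j^2\le U_j(w)\le F_j(w)+Cr_j^2(1+j+|w|).
\end{equation}
The first inequality is immediate. For the second, restrict the integral defining $U_j$
to a ball of radius $r_j^2$ around a nearest point of $S$ or~$S'$, and use thickness.
We will use two consequences of~\eqref{e:UF}.

\begin{itemize}
\item[(a)] Let $|x|\le R$. Suppose that either $F_j(x)=d(x,S)^2$ and $m\in\conv\Pi(x)$,
or $F_j(x)=|x-m|^2+2r_j^2L$ and $m\in S'$. Then $(x,m)$ is $C(j+1)$-admissible at
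time~$j$. Indeed, $F_j(w)-|w-m|^2$ is maximal at $w=x$. This is clear in the second
case. In the first, write $m=\sum\lambda_iy_i$ with $y_i\in\Pi(x)$, and note that
\[
 F_j(w)\le\sum\lambda_i|w-y_i|^2=|w-m|^2+\sum\lambda_i|m-y_i|^2,
\]
with equality at $w=x$.
\item[(b)] Along any sequence with $j\to\infty$, $x\to\bar x$ and $\pi_j(x)\to0$, every
weak limit of $\mu_{j,x}$ is supported on $\Pi(\bar x)$. Indeed, the limit is supported
on $S$, and \eqref{e:split} gives
$\int|x-y|^2d\mu_{j,x}\le U_j(x)\le d(x,S)^2+o(1)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{t:where}}\label{s:where}

Put $g(x)=d(x,S)^2-d(x,S')^2$. The hypothesis of the first assertion says that $g>0$
somewhere on~$\Gamma$. The hypothesis of the second implies that $g<0$ on all
of~$\Gamma$.

\begin{proof}[Proof of the first assertion]
The upper bound follows from Theorem~\ref{t:worst}, applied to
$A=\{d(\cdot,S)>\eta\}$.

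For the lower bound, fix $x\in\Gamma$ with $g(x)>0$. Let $n_1=N+O(1)$ be the first index
with $2r_{n_1}^2L\le g(x)$. By the definition of $\Gamma$, there are points
$x_0,\dots,x_{n_1}=x$ in $\bar B_R$ with
\[
 x_{j+1}=\alpha x_j+(1-\alpha)m_j,\qquad m_j\in\conv\Pi(x_j).
\]
Let $n_2\le n_1$ be the first index with $g(x_{n_2})\ge2r_{n_2}^2L$. Since
$g\le4R^2$ on $\bar B_R$, we have $n_2>N$. For $j<n_2$ we have $F_j(x_j)=d(x_j,S)^2$, so
$(x_j,m_j)$ is $C(j+1)$-admissible by~(a).

Let $y$ be a point of $S'$ nearest to $x_{n_2}$. Since
$g(x_{n_2})\ge2r_{n_1}^2L\ge\alpha g(x)$,
\[
 d(y,S)\ge d(x_{n_2},S)-d(x_{n_2},S')\ge\frac{\alpha g(x)}{4R}=:2\eta_0 .
\]
From time $n_2$ on, we replace the path by one that heads for~$y$. That is, for $i\ge0$
we set $m_{n_2+i}=y$ and $x_{n_2+i}=\alpha^ix_{n_2}+(1-\alpha^i)y$. Along this segment,
$y$ remains a nearest point of~$S'$. The function $d(\cdot,S)^2-|\cdot-y|^2$ is concave,
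and is nonnegative at~$y$. Hence
\[
 g(x_{n_2+i})\ge\alpha^ig(x_{n_2})\ge2r_{n_2+i}^2L ,
\]
and these pairs are also admissible by~(a).

Take $n=n_2+i$ with $i$ fixed. Lemma~\ref{l:steer} and~\eqref{e:jac} show that
$|X_n-x_n|=o(1)$ with probability at least
\begin{equation}\label{e:cost}
 \prod_{j\le n}e^{-C(j+1)}r_j^{2d}\ge e^{-CN^2}.
\end{equation}
On this event, \eqref{e:UF} gives $u_n^2+|X_n-y|^2\le C\alpha^i+o(1)$. If $i$ is large
enough, Lemma~\ref{l:settle} with $q=1$ shows that $|X_\infty-y|<\eta_0$ with conditional
probability at least $1/2$. This proves the lower bound for all $\eta\le\eta_0$.
\end{proof}

\begin{proof}[Proof of the second assertion]
Choose an open set $O$ with $\Gamma\subset O\subset B_{R+1}$ and $g\le-c<0$
on~$\overline O$. In particular, $\overline O$ is disjoint from~$S'$. By~\eqref{e:UF},
\begin{equation}\label{e:piO}
 \pi_j(x)\le\eps\exp\Big(\frac{U_j(x)-d(x,S')^2}{2r_j^2}\Big)\le\eps
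 \quad\text{for }x\in O\text{ and all large }j.
\end{equation}
There are an integer $i$ and a number $\kappa>0$ with the following property. If
$z_0,\dots,z_i\in\bar B_{R+1}$, and every consecutive pair is within distance $\kappa$
of~$\cG$, then $z_i\in O$. If this were false, letting $i\to\infty$ and $\kappa\to0$
and taking a diagonal subsequence would produce a point of $\Gamma\setminus O$.

For a small fixed $\kappa'>0$, consider the event
\[
 |\xi_j|\le\kappa'r_N^{-1}\alpha^{-|j-N|/4}\quad\text{for all }j\ge0.
\]
Its complement has probability at most $Ce^{-c/r_N^2}\le\eps^{c'}$ for small~$\eps$.
Since $|\zeta_j|\le R$, iterating~\eqref{e:sampler} gives
\begin{equation}\label{e:bounded}
 |X_j|\le R+\alpha^j|X_0|+\sum_{l<j}\alpha^{j-1-l}a_l .
\end{equation}
On our event, $a_l\le C\kappa'\alpha^{(l-N)/2-|l-N|/4}$. We can therefore fix $\kappa'$
so that $|X_j|\le R+1$ and $a_j\le\kappa/2$ for all $j\ge N-i$.

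Let $\eps$ be small and $j\ge N-i$. By (b), \eqref{e:invisible} and~\eqref{e:piO}, the
pair $(X_j,\Phi_j(X_j))$ is within $\kappa/2$ of $\cG$, provided that $j\le N$ or
$X_j\in O$. The pair $(X_j,X_{j+1})$ is then within $\kappa$ of~$\cG$. By induction,
$X_j\in O$ for all $j\ge N$. Thus $X_\infty\in\overline O\cap(S\cup S')\subset S$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:manifold}}

We treat the two assertions together. For the second, we take $\eps=0$ and $N=\infty$.

\begin{proof}[Proof of the upper bounds]
By~\eqref{e:reduce} and the inequality $d(X_n,\supp\rho)\le u_n$, it suffices to show
that
\begin{equation}\label{e:kupper}
 \P(u_n>n^{-3})\le e^{-khn^2/2+o(n^2)}\quad\text{as }n\to\infty\text{ with }n\le N.
\end{equation}
We will show that, at nearly every step, the posterior is spread in $k$ directions.

Let $\tau>0$ be half the reach of~$S$. If $d(x,S)\le\tau$ and $\bar x$ is the nearest
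point of $S$ to~$x$, then Federer's inequality~\cite[Theorem 4.8]{Federer} gives
\[
 |x-y|^2\ge d(x,S)^2+\tfrac12|y-\bar x|^2\quad\text{for all }y\in S.
\]
Together with \eqref{e:split}, \eqref{e:invisible} and~\eqref{e:UF}, this implies
$V_j(x)\le C(j+1)r_j^2$ if also $|x|\le R+1$ and $j\le N$. For large $j$, slow steps
therefore cannot occur at such points.

Next, there is $\kappa>0$ such that for all large $j\le N$,
\begin{equation}\label{e:rank}
 |x|\le R+1,\quad d(x,S)\ge\tau,\quad|x-\zeta_j(x)|\le\kappa
 \quad\Longrightarrow\quad
 \Sigma_j(x)\text{ has $k$ eigenvalues}\ge\kappa .
\end{equation}
Otherwise, (b) would give a point $z\notin S$ and a probability measure on $\Pi(z)$ with
mean $z$ and covariance of rank less than~$k$. By Carath\'eodory's theorem, $z$ would
lie in the convex hull of at most $k$ points of $\Pi(z)$. This contradicts the
definition of~$k$.

Now work on $\cE_n\cap\{u_n>n^{-3}\}$, and consider the steps $\sqrt n\le j<n$.
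By~\eqref{e:bounded}, $|X_j|\le R+1$. Lemma~\ref{l:descent} gives
\[
 u_{j+1}^2\le u_j^2-(1-\theta^2)|X_j-\zeta_j(X_j)|^2+Ca_j ,
\]
so $|X_j-\zeta_j(X_j)|>\kappa$ for only a bounded number of these steps. By
Lemma~\ref{l:slow}, all but $C\log n$ of them are slow, and hence have $d(X_j,S)>\tau$.
By~\eqref{e:rank}, $J_j(X_j)\ge cr_j^{-2k}$ for all but $o(n)$ indices $j<n$.
Lemma~\ref{l:volume} and~\eqref{e:prod}, with a sum over at most $2^n$ sets of indices,
now give~\eqref{e:kupper}.
\end{proof}

\begin{proof}[Proof of the lower bounds]
We claim that for $j\le N$ the pair $(x_*,x_*)$ is $C$-admissible at time~$j$, and that
the corresponding $\Lambda_j$ is at most $Cr_j^{-2k}$.

To prove this, use coordinates centered at~$x_*$, and write $r=r_j$ and $m=\dim S$. Let
$\Pi(x_*)=\{y_0,\dots,y_k\}$, and partition $S$ into sets $S_i$ according to the nearest
of the points~$y_i$. Non-degeneracy and compactness give
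\[
 c|y-y_i|^2\le|y|^2-\ell^2\le C|y-y_i|^2\quad\text{for }y\in S_i .
\]
Moreover, $\rho_0(S_i\cap B(y_i,t))$ is comparable to $t^m$ for $0<t\le1$. Define
\[
 Z_i(w)=\int_{S_i}e^{(w\cdot y-|y|^2/2)/r^2}\rho_0(dy).
\]
Restricting to $B(y_i,r)$ for the first bound, and summing over annuli for the second,
we obtain
\begin{equation}\label{e:laplace}
 Z_i(w)\ge c\,r^me^{-\ell^2/(2r^2)}e^{w\cdot y_i/r^2-|w|/r},
 \qquad Z_i(0)\le Cr^me^{-\ell^2/(2r^2)} .
\end{equation}
Since the origin is in the convex hull of the $y_i$, we have $w\cdot y_i\ge0$ for
some~$i$. When $\eps=0$ we have $U_j(w)-|w|^2=-2r^2\log\sum_iZ_i(w)$, and therefore
\[
 U_j(w)-|w|^2\le U_j(0)+Cr^2+2r|w| .
\]
This is~\eqref{e:adm}. Adding the contamination increases $U_j$ by at most $Cr^2$
everywhere. By~\eqref{e:invisible}, it decreases $U_j$ at $x_*$ by at most $Cr^2$. So
admissibility persists.

Now let $|w|\le Cr$. The first bound in~\eqref{e:laplace} and the same sum over annuli
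give
\[
 \int_{S_i}|y-y_i|^2e^{(w\cdot y-|y|^2/2)/r^2}\rho_0(dy)\le Cr^2Z_i(w).
\]
Hence the posterior variance is at most $Cr^2$ in each direction orthogonal to the affine
span of the $y_i$, which has dimension at most~$k$. For large $j$, the contamination adds
at most $Cr^2$ to this variance, by~\eqref{e:invisible}. For bounded $j$ the estimate is
trivial. Hadamard's inequality now gives $J_j(w)\le Cr^{-2k}$, proving the claim.

For the second assertion, apply Lemma~\ref{l:steer} to the constant path $x_j=m_j=x_*$.
It gives $|X_n-x_*|\le Cr_n$ with probability at least
\[
 \prod_{j\le n}c\,r_j^{2k}=e^{-khn^2/2-O(n)} .
\]
For the first assertion, repeat the construction of Section~\ref{s:where} with $x=x_*$,
starting from the constant path. The claim replaces the factors with $j\le N$
in~\eqref{e:cost} by $cr_j^{2k}$. A bounded number of factors remain, and each is at
least $e^{-CN}$. Thus $p_\eta(\eps)\ge e^{-khN^2/2-O(N)}$ for $\eta\le\eta_0$.
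\end{proof}

\section{Other samplers}\label{s:other}

\subsection{Proof of Theorem~\ref{t:all}}

Let $\zeta$ be the denoiser of $\rho^{\eps,e}$ at noise variance $1/t$, and put
$v=x\cdot e$. Then $\zeta(x)=\omega\tanh(tv)\,e$, where $\omega$ is the posterior weight
of $\{\pm e\}$. If $|v|\le1/4$, then
\[
 \omega\le\min\{1,\ \eps^{-1}e^{-t/2}\cosh(tv)\}\le\min\{1,\ e^{L-t/4}\},
\]
and so $t\omega\le4L$. If $|v|>1/4$, then $|\zeta(x)|\le1\le4L|v|$. Therefore
\begin{equation}\label{e:linear}
 |\zeta(x)|\le4L\,|x\cdot e|\quad\text{at every point and every noise level.}
\end{equation}

\begin{proof}[Proof of the first assertion]
For a centered Gaussian $G$, the variable $|b+G|$ is stochastically increasing in~$|b|$.
By~\eqref{e:linear} and induction, $|X_n|$ is stochastically dominated by $|Y_n|$, where
$Y_0=X_0$ and $Y_{j+1}=4LY_j+G_{j+1}$. The variable $Y_n$ is a centered Gaussian with
standard deviation at most $s(4L)^n$. The claim follows because the standard Gaussian
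density exceeds $1/3$ on $[-1/2,1/2]$.
\end{proof}

\begin{proof}[Proof of the second assertion]
Put $\kappa=\delta/(8L)$. On the cone $|x\cdot e|\le\kappa|x|$, the
bound~\eqref{e:linear} gives $|\zeta(x)|\le\delta|x|/2\le\delta|\zeta(x)-x|$. We may
therefore set $\hat\zeta=0$ on this cone and $\hat\zeta=\zeta$ elsewhere, at every noise
level. On the cone, this agrees with the exact denoiser of the point mass at the origin.

Fix the random seed of the algorithm, and run it on that point mass. Its query points
lie in some subspace $F$ of dimension~$n$. If the projection of $e$ onto $F$ has length
at most~$\kappa$, then the run with $\hat\zeta$ is identical. Choose $e$ uniformly on the
sphere, independently of the seed. Its projection onto $F$ has density proportional to
$(1-|z|^2)^{(d-n-2)/2}$ on the unit ball of~$F$. Since $n\le d-2$, this density is
radially non-increasing, so the ball of radius $\kappa$ has probability at
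least~$\kappa^n$. Averaged over $e$, the output is thus in $B_{1/2}$ with probability at
least $\kappa^n/2$. The same bound then holds for some fixed~$e$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:cure}}

\begin{proof}
By Lemma~\ref{l:var}, each draw at step $j$ is rejected with conditional probability at
most $p/(2j^2)\le1/2$. Summing over $j$ gives the two claims about redraws. It also
follows that the conditional density of each accepted noise $\xi_j$ is at most twice the
Gaussian density.

Lemma~\ref{l:descent} gives $u_{j+1}\le\theta u_j+\sqrt{w_j}+a_j$ and
$|X_{j+1}-X_j|\le u_j+a_j$ for $j\ge1$. Hence the iterates converge, and
\begin{equation}\label{e:tail}
 |X_\infty-X_n|\le C\Big(u_n+\sum_{j\ge n}(\sqrt{w_j}+a_j)\Big).
\end{equation}

Let $W_j=U_j(X_j)/(2r_j^2)$. By convexity,
\[
 |X_{j+1}-\zeta_j(X_j)|^2
 \le\alpha|X_j-\zeta_j(X_j)|^2+\frac{\sigma^2r_j^2|\xi_{j+1}|^2}{1-\alpha}.
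\]
Inserting this in~\eqref{e:gibbs}, using~\eqref{e:split}, and dividing by
$2r_{j+1}^2$, we obtain
\begin{equation}\label{e:W}
 W_{j+1}\le W_j+\frac{|\xi_{j+1}|^2}{2\vartheta}
 +\frac{1-\alpha}{2\alpha}\,\frac{V_j(X_j)}{r_j^2}.
\end{equation}
Without the test, the last term can be of order $r_j^{-2}$. With it, that term is at
most $Cj^2/r_j$ for $j\ge1$.

Let $n=O(\log L)$ be the first index with $r_n^{-2}\ge L^{3/2}$, and put
$Q=\sum_{j\le n}|\xi_j|^2$. Since $W_0\le(|\xi_0|+R/r_0)^2/2$ and $n^2/r_n=o(L)$,
summing~\eqref{e:W} gives
\[
 W_n\le\frac Q{2\vartheta}+C\sqrt Q+o(L).
\]
The law of $Q$ is at most $2^n$ times a chi-square law with $d(n+1)=o(L)$ degrees of
freedom. Chernoff's bound yields
\[
 \P(W_n\ge L-1)\le\eps^{\vartheta-o(1)} .
\]
Suppose instead that $W_n<L-1$. The right side of~\eqref{e:nearA} is at most $2\eps$ for
small $\eps$, so $d(X_n,A)>\eta/2$. Also $u_n\le r_n\sqrt{2L}=o(1)$.
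By~\eqref{e:tail}, the sampler can then reach $A$ only if $\sum_{j\ge n}a_j\ge c$. This
has probability at most $Ce^{-c/r_n^2}\le Ce^{-cL^{3/2}}$, which is negligible.
\end{proof}

\section{Descent of the smoothed distance: the proofs of
Lemmas~\ref{l:descent}--\ref{l:slow}}\label{s:descent}

\begin{proof}[Proof of Lemma~\ref{l:descent}]
The Gibbs variational principle states that
\[
 U_n(x)=\min_\mu\Big\{\int|x-y|^2\mu(dy)+2r_n^2\KL(\mu\|\rho)\Big\},
\]
where the minimum over probability measures is attained at $\mu_{n,x}$. For each $\mu$,
the square root of the expression in braces is $1$-Lipschitz in~$x$. Hence so is
$\sqrt{U_n}$. The two bounds on $\sqrt{U_n}$ follow from its definition.

Set $H_n(x)=2r_n^2\KL(\mu_{n,x}\|\rho)$. Evaluating the minimum gives~\eqref{e:split},
and using $\mu_{n,x}$ as a competitor for $U_{n+1}(z)$ gives~\eqref{e:gibbs}. If
$z=\alpha x+(1-\alpha)\hat\zeta_n(x)$, then~\eqref{e:rel} implies
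$|z-\zeta_n(x)|\le\theta|x-\zeta_n(x)|$. Since $\alpha\le\theta^2$, this
proves~\eqref{e:descent}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:var}]
Given $\cF_{n-1}$, we have $X_n=b+\sigma r_{n-1}\xi_n$ for a fixed vector~$b$.
By~\eqref{e:Dzeta} and Gaussian integration by parts,
\[
 \E[V_n(X_n)\mid\cF_{n-1}]
 =\frac{r_n^2}{\sigma r_{n-1}}\E[\xi_n\cdot\zeta_n(X_n)\mid\cF_{n-1}]
 \le\frac{R\sqrt d}{\sigma}\,r_n.\qedhere
\]
\end{proof}

The remaining two proofs use the following consequences of Lemma~\ref{l:descent}
and~\eqref{e:rel}:
\begin{gather}
 u_{j+1}\le u_j+a_j,\qquad|X_{j+1}-X_j|\le2u_j+a_j
 \qquad\text{for all }j,\label{e:always}\\
 u_{j+1}\le\theta u_j+j^{-8}+a_j
 \qquad\text{if step $j$ is not slow.}\label{e:fast}
\end{gather}

\begin{proof}[Proof of Lemma~\ref{l:settle}]
By Lemma~\ref{l:var}, step $j$ is slow with conditional probability at most
$C_0j^{16}r_j$. By the Borel--Cantelli lemma, almost surely only finitely many steps are
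slow, and $a_j\le j^{-8}$ for all large~$j$. Then~\eqref{e:fast} gives
$\sum u_j<\infty$. By~\eqref{e:always} the iterates converge, and the limit is in
$\supp\rho$ because $u_j\to0$.

For large $n$, the conditional probability given $\cF_n$ that at least $q$ steps $j>n$
are slow is at most
\[
 \Big(\sum_{j>n}C_0j^{16}r_j\Big)^q\le\alpha^{qn/4}.
\]
The conditional probability that $a_j>j^{-8}$ for some $j\ge n$ is at most $e^{-n^3}$.
Outside these two events there are at most $q$ slow steps $j\ge n$. By~\eqref{e:always},
each of them has $u_j\le u_n+n^{-3}$. Summing~\eqref{e:always} over the slow steps
and~\eqref{e:fast} over the others gives
\[
 (1-\theta)\sum_{j\ge n,\ j\text{ not slow}}u_j\le u_n+n^{-3}.
\]
The second inequality in~\eqref{e:always} now bounds $|X_\infty-X_n|$ as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:slow}]
The bound on $\P(\cE_n^c)$ is a Gaussian tail estimate. On $\cE_n$,
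\eqref{e:always} gives $u_j\le Cn^2$ for $j\le n$, and so $|X_n|\le u_n+R\le Cn^2$.
For large $n$ we also have $a_j\le j^{-8}$ when $\sqrt n\le j<n$. If $f$ of these steps
are not slow, then \eqref{e:always} and~\eqref{e:fast} give
\[
 u_n\le C\theta^fn^2+2\sum_{j\ge\sqrt n}j^{-8}\le C\theta^fn^2+\tfrac12n^{-3}.
\]
Thus $u_n>n^{-3}$ forces $f\le C\log n$.
\end{proof}

\section{Volume estimates: the proofs of Lemmas~\ref{l:volume}
and~\ref{l:steer}}\label{s:volume}

By~\eqref{e:Dzeta}, the map $\Phi_j$ is the gradient of a smooth function whose Hessian
is at least $\alpha I$. It is therefore a diffeomorphism of~$\R^d$, and its inverse is
$\alpha^{-1}$-Lipschitz.

\begin{proof}[Proof of Lemma~\ref{l:volume}]
Let $f_j$ be the density of $X_j$ restricted to the event that $X_i\in G_i$ for all
$i<j$. Since $\Phi_j$ is injective, $f_{j+1}$ is the convolution of
\[
 \big(f_j\mathbf 1_{G_j}/J_j\big)\circ\Phi_j^{-1}
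\]
with a Gaussian density. Hence $\|f_{j+1}\|_\infty\le\|f_j\|_\infty\sup_{G_j}J_j^{-1}$.
Since $\|f_0\|_\infty\le C$, integrating $f_n$ over $\bar B_M$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:steer}]
We have $\nabla U_j(w)=2(w-\zeta_j(w))$. The concave function
\[
 \Psi(w)=(1-\alpha)U_j(w)-|w-x_{j+1}|^2
\]
thus has gradient $2(x_{j+1}-\Phi_j(w))$, and is maximal at
$z_j=\Phi_j^{-1}(x_{j+1})$. Since $x_{j+1}=\alpha x_j+(1-\alpha)m_j$, we can write
\[
 \Psi(w)=(1-\alpha)\big(U_j(w)-|w-m_j|^2\big)-\alpha|w-x_j|^2+\text{constant}.
\]
Combining $\Psi(z_j)\ge\Psi(x_j)$ with~\eqref{e:adm} gives
\[
 \alpha|z_j-x_j|^2\le K_jr_j^2+\sqrt{K_j}\,r_j|z_j-x_j|,
\]
and hence $|z_j-x_j|\le C\sqrt{K_j}\,r_j$.

Let $D_j=\Phi_j^{-1}(B(x_{j+1},r_j))$. Since $\Phi_j^{-1}$ is Lipschitz, we have
$D_j\subset B(x_j,C_1\sqrt{K_j}\,r_j)$ for a suitable~$C_1$. A change of variables then
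gives $|D_j|\ge cr_j^d/\Lambda_j$. If $X_{j-1}\in D_{j-1}$, the conditional mean of
$X_j$ is within $r_{j-1}$ of~$x_j$. Its conditional density on $D_j$ is therefore at
least $r_j^{-d}e^{-CK_j}$. The same bound holds for the density of $X_0$ on $D_0$,
because $|x_0|\le R$. Multiplying, we obtain
\[
 \P(X_j\in D_j\text{ for }0\le j\le n)\ge\prod_{j=0}^n\frac{e^{-CK_j}}{\Lambda_j},
\]
which proves the lemma.
\end{proof}

\end{document}
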